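# The Model Capacity That Preference Data Requires

Claude

*Autonomous unpublished manuscript*

## Abstract

Post-training on preference data can return a model far worse than the best one the architecture can express. Zhao, Dai and Awasthi made this precise by treating post-training as routing queries to $m$ pretrained circuits. When the router is small relative to the number of queries, every algorithm loses a factor $\Omega(\sqrt m)$, called its distortion. We ask which pretrained models escape this bound, and show that the only escape is memorization. An algorithm with distortion $K$ must, on every preference profile, send all but an $O(K^2/m)$ fraction of queries to their favorite circuits with probability at least $1/(2K)$. Consequently, the optimal randomized distortion of every pretrained model equals, up to an absolute constant, a covering parameter that does not mention utilities. We then find the capacity this takes. With uniform queries and few internal representations, distortion $K=o(\sqrt m)$ costs $(1+o(1))\log(m/K)$ nats per query when training is deterministic, and a factor $K$ less when it is randomized. For every query distribution, we also determine the best distortion at each model size up to a constant factor.

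## 1 Introduction

Preference data tells a learner which response to a query is better, but not how much the query matters. A model that cannot serve all queries at once must therefore make tradeoffs blindly. Zhao, Dai and Awasthi [ZDA25] quantified the resulting loss. In their model, a language model maps each of $n$ queries to an internal representation in a set $\mathcal Z$, using a map from a class $\Phi$. It then sends each representation to one of $m$ pretrained circuits. They proved that, for $|\mathcal Z|\le n$, every post-training algorithm has distortion

$$\Omega\left(\min\left\{\sqrt m,\ \sqrt{\frac{n}{\log|\Phi|+|\mathcal Z|}}\right\}\right).\tag{1}$$

This bound weakens as the model grows, and a lookup table has distortion 1. Which models in between can be post-trained well from preferences? Distortion compares a model only with its own best version. Could a well-designed architecture be easy to post-train without resembling a lookup table?

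We show that it cannot. An algorithm with distortion $K$ must give almost every query its favorite circuit with probability $\Omega(1/K)$, however the favorites are assigned (Theorem 3.2). This condition is also sufficient. It therefore determines the optimal randomized distortion of every pretrained model, under every query distribution, up to a constant factor (Theorem 3.4).

Questions about capacity then become counting problems, and we can replace (1) with tight bounds. The table summarizes the consequences for uniform queries. Here "deterministic" means that training commits to one map in $\Phi$, as in [ZDA25]. The trained model may still route at random.

| | [ZDA25] | This paper |
|---|---|---|
| Best distortion at a given size | Lower bound (1) | $\Theta\big(1+\min\{\sqrt m,\ n/(\lvert\mathcal Z\rvert+\log_m\lvert\Phi\rvert)\}\big)$ |
| Deterministic distortion is $\Omega(\sqrt m)$ when | $\log\lvert\Phi\rvert+\lvert\mathcal Z\rvert=O(n/m)$ | $\log\lvert\Phi\rvert\le0.49\,n\log m$ and $\lvert\mathcal Z\rvert=O(n/\sqrt m)$ |
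| Randomized distortion of a given model | Not studied | Determined up to a constant |

The exact threshold in the second row is $\frac12n\log m$, which is half the description length of a full lookup table.

The main technical obstacle is that an assignment which no routing fits need not give a hard instance, because the benchmark fails on it too. We overcome this by building the assignment one bit at a time and using the algorithm's own guarantee to compress each intermediate solution. A maximal lottery over the intermediate solutions keeps the errors from accumulating.

### 1.1 Related works

**Limits of preference learning.** The closest work is [ZDA25], whose model we use. Whitfill and Slocum [WS25] show that ordinal data cannot always identify the best feasible model. Gölz, Haghtalab and Yang [GHY25] study the distortion caused by disagreement among labelers. Aouad, El Gadarri and Farias [AEF26] give scaling laws in the amount of preference data and the divergence budget. Cardinal queries are a known way to reduce distortion [ABFV21, BKP26]. We keep the feedback ordinal and unlimited, and vary the model.

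**Distortion in voting.** Distortion was introduced by Procaccia and Rosenschein [PR06]. For one winner and unit-sum utilities, the optimal randomized distortion is $\Theta(\sqrt m)$. The lower bound is due to Boutilier et al. [BCH+15], whose device of mixing passionate and indifferent voters we reuse. The upper bound is due to Ebadian et al. [EKPS24] and rests on the stable lotteries of Cheng et al. [CJMW20]. Our upper bound applies their argument to the queries that are not memorized. Committees [CNPS17, BHLS22] correspond to one particular class $\Phi$. Distributed voting [FMV20] also has districts, but they are fixed and produce one overall winner.

**Memorization.** Memorization can be necessary for accurate learning from long-tailed data [Fel20, BBF+21]. Those results concern finite samples. Here the data is unlimited, and the need to memorize comes from its ordinal form.

## 2 A formal perspective on routing capacity

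**Formal model.** Let $\mathcal Q$ be a set of $n$ queries and $\mathcal D$ a distribution on $\mathcal Q$ with full support. In [ZDA25], $\mathcal D$ is uniform. The circuits are $\mathcal S=\{1,\dots,m\}$, with $m\ge2$. A pretrained model specifies a finite set $\mathcal Z$ and a nonempty class $\Phi\subseteq\mathcal Z^{\mathcal Q}$ of representation maps. An *assignment* is any function $\mathcal Q\to\mathcal S$. The assignments that the model can express are its *routings*,

$$\Pi=\{g\circ\phi:\ \phi\in\Phi,\ g:\mathcal Z\to\mathcal S\}.$$

Each query has utilities $u_q(s)\ge0$ with $\sum_su_q(s)=1$. As in the proofs of [ZDA25], these are otherwise arbitrary. We write $U(\pi)=\mathbb E_{q\sim\mathcal D}\,u_q(\pi(q))$.

A *profile* $\succ$ gives a strict ranking of $\mathcal S$ for each query. Its *favorites* are the assignment that sends each query to its top circuit. Utilities are *consistent* with $\succ$ if $s\succ_qs'$ implies $u_q(s)\ge u_q(s')$. By continuity, requiring strict inequalities would change none of our results. Logarithms are natural unless a base is shown.

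**Post-training algorithms.** An algorithm $\mathcal A$ knows the model and $\mathcal D$, and maps each profile to a lottery $p$ over $\Pi$. We write $p_q(s)=\Pr_{\pi\sim p}[\pi(q)=s]$ and $U(p)=\mathbb E_{\pi\sim p}U(\pi)$. The algorithm has *distortion at most $K$* if

$$\max_{\pi\in\Pi}U(\pi)\le K\cdot U(\mathcal A(\succ))$$

for every profile and all consistent utilities. Necessarily $K\ge1$.

A lottery has *width* at most $t$ if $t$ maps from $\Phi$ suffice to express every routing in its support. Width one amounts to a single map $\phi$ followed by a randomized $g$. This is the setting of [ZDA25]. Larger width describes a training run in which $\phi$ depends on the random seed, or an ensemble whose member is drawn independently of the query.

Let $\operatorname{dist}_t(\Phi)$ be the least distortion of an algorithm whose outputs have width at most $t$, and let $\operatorname{dist}(\Phi)=\operatorname{dist}_\infty(\Phi)$. This minimum, like those below, exists by compactness. The uniform lottery $p^0$ over constant routings has $U(p^0)=1/m$, and mixing it into a lottery does not increase the width.

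## 3 Low distortion requires memorization

There is one obvious way to get distortion at most $K$: give every query its favorite circuit with probability at least $1/K$. This protects each query separately, so it needs no information about which queries matter.

### 3.1 Warm-up: A model with two representation maps

**Example 3.1.** Let $\mathcal D$ be uniform on $\mathcal Q_1\sqcup\mathcal Q_2$, where each half has $m$ queries. Let $\Phi=\{\phi_1,\phi_2\}$. The map $\phi_i$ gives each query of $\mathcal Q_i$ its own representation and sends the other half to one further representation.

An algorithm can choose $i$ by a fair coin and give every query of $\mathcal Q_i$ its favorite. Hence $\operatorname{dist}(\Phi)\le2$.

Now let the favorites run through all $m$ circuits on each half, and suppose a width-one algorithm picks $\phi_1$. Give each query of $\mathcal Q_2$ utility 1 for its favorite, and make the queries of $\mathcal Q_1$ indifferent. The algorithm earns $1/m$, while a routing through $\phi_2$ earns at least $1/2$. By symmetry, $\operatorname{dist}_1(\Phi)\ge m/2$.

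Here the neglected queries hurt the algorithm because another routing serves them. In a general model there may be no such routing, and neglecting queries looks harmless.

### 3.2 A general characterization

Our main theorem says that a low-distortion algorithm can never neglect many queries.

**Theorem 3.2.** *Consider any pretrained model and any algorithm $\mathcal A$ with distortion at most $K$. For every profile $\succ$, with favorites $f$, the lottery $p=\mathcal A(\succ)$ satisfies*

$$\mathcal D\left\{q:\ p_q(f(q))<\frac1{2K}\right\}\le\frac{222K^2}{m}.$$

Appendix A proves a more precise statement (Theorem A.1) and contains the other omitted proofs.

To explain the argument, say that an assignment has cost at most $C$ if some lottery matches it at every query with probability at least $1/C$. The algorithm acts as a compressor: given favorites of cost $O(K)$, it matches them at cost $2K$ outside a set of mass $O(K^2/m)$. Since $g$ is unrestricted, appending one bit to each query's circuit index raises the cost by only a constant factor. Alternating these two steps reaches any assignment from a constant one, but loses mass $O(K^2\log m/m)$ along the way.

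To remove the logarithm, we let the queries vote among all cheap partial solutions, with each query preferring those that determine more of its bits. We take a maximal lottery [Fis84] of this election. If it left many queries unfinished, we could beat it by drawing two solutions from it, merging them, appending a bit and compressing.

Theorem 3.2 suggests the following parameter.

**Definition 3.3 (Memorization number).** $\operatorname{mem}_t(\Phi)$ is the least $K\ge1$ such that, for every assignment $f$, some lottery $p$ of width at most $t$ has

$$\mathcal D\{q:\ p_q(f(q))<1/K\}\le K^2/m.$$

We write $\operatorname{mem}(\Phi)=\operatorname{mem}_\infty(\Phi)$. Note that $\operatorname{mem}_t(\Phi)\le\sqrt m$ always holds.

**Theorem 3.4.** *For every pretrained model and every query distribution,*

$$\tfrac1{15}\operatorname{mem}(\Phi)\le\operatorname{dist}(\Phi)\le3\operatorname{mem}(\Phi).$$

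*Moreover, $\frac1{15}\operatorname{mem}_t(\Phi)\le\operatorname{dist}_t(\Phi)\le2\operatorname{mem}_t(\Phi)^2$ for every width $t$.*

The square is necessary at width one, since Example 3.1 has $\operatorname{mem}_1\le\sqrt m$ and $\operatorname{dist}_1\ge m/2$.

One consequence is that enlarging $\Phi$ never increases $\operatorname{dist}(\Phi)$ by more than a factor of 45, even though it strengthens the benchmark. This fails at width one. In Example 3.1, adding $\phi_2$ to $\{\phi_1\}$ raises the distortion from at most $3\sqrt m$ to at least $m/2$.

The proof also shows that the bound $2\operatorname{mem}_t(\Phi)^2$ holds against the perfect router, which gives every query its favorite. So a model that can always be trained to within a factor $K$ of its own best version can be trained to within $450K^2$ of perfect.

**Unnormalized utilities and noisy labels.** The second lower bound of [ZDA25] drops the unit-sum condition and allows Bradley–Terry labels with linear scores. That is, $s$ beats $s'$ with probability $u_q(s)/(u_q(s)+u_q(s'))$. This case is much simpler, because a single query can carry all the utility. Let $\chi(\Phi)$ be the least $K$ such that every assignment $f$ has a lottery with $p_q(f(q))\ge1/K$ for all $q$.

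**Proposition 3.5.** *For arbitrary utilities in $(0,1]$, the optimal distortion is exactly $\chi(\Phi)$, whether the algorithm sees the profile or the linear Bradley–Terry probabilities. Moreover,*

$$\chi(\Phi)\ge\min\left\{\frac m{e^2},\ \frac n{\log|\Phi|+|\mathcal Z|\log m}\right\}.$$

Up to logarithms, the second term is the square of the corresponding term in [ZDA25].

**Relation to known distortion bounds.** Taking $\Phi=\mathcal Z^{\mathcal Q}$ and $|\mathcal Z|=k\le m$ gives the problem of choosing a committee of size $k$. Any assignment is covered by $\lceil m/k\rceil$ routings. Conversely, a routing matches at most a $k/m$ fraction of an assignment that uses all circuits equally. Theorem 3.4 thus recovers the worst-case committee bound $\Theta(\min\{\sqrt m,m/k\})$ [CNPS17, BHLS22], including the single-winner case $k=1$.

## 4 Model size as a case study

We now ask how large a model must be to have low distortion, if its architecture may be chosen freely.

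### 4.1 The capacity needed for a target distortion

In this subsection $\mathcal D$ is uniform and representations are few compared with queries, as in [ZDA25].

**Theorem 4.1.** *Consider any sequence of parameters with $1\le K=o(\sqrt m)$ and $|\mathcal Z|=o(n/K)$, and any widths $t\in\{1,2,\dots,\infty\}$. Every class with $\operatorname{dist}_t(\Phi)\le K$ satisfies*

$$\log|\Phi|\ \ge\ (1-o(1))\,\frac{n\log(m/K)}{\min\{t,K\}}.$$

*Conversely, if $K$ is an integer and $|\mathcal Z|\ge m$, some class with $\operatorname{dist}_t(\Phi)\le K$ attains this bound up to a factor $1+o(1)$.*

Mixing $t$ representation maps therefore divides the required capacity by $t$, until $t$ reaches $K$. At width one the transition is abrupt. Distortion $3\sqrt m$ is available with $|\Phi|=1$, but distortion $o(\sqrt m)$ takes asymptotically at least half the capacity of distortion 1.

**Corollary 4.2.** *For every $\gamma>0$ there is $c>0$ such that, whenever $\log|\Phi|\le(\frac12-\gamma)\,n\log m$,*

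$$\operatorname{dist}_1(\Phi)\ge c\min\{\sqrt m,\ n/|\mathcal Z|\}.$$

Indeed, if no $c$ worked, we would obtain a sequence of models with $K=\operatorname{dist}_1(\Phi)=o(\sqrt m)$ and $|\mathcal Z|=o(n/K)$. Theorem 4.1 would then give $\log|\Phi|\ge(\frac12-o(1))\,n\log m$, a contradiction.

The constant $\frac12$ is optimal by the converse in Theorem 4.1. The term $n/|\mathcal Z|$ is also optimal, because a fixed partition into cells of at most $\lceil n/|\mathcal Z|\rceil$ queries has distortion at most $\lceil n/|\mathcal Z|\rceil$.

### 4.2 A scaling law for skewed queries

When some queries are rare, the exceptional set in Theorem 3.2 can contain most of $\mathcal Q$. Let $\operatorname{tail}(N)$ be the mass outside the $N$ most likely queries. Define the *size* of a model as $|\mathcal Z|+\log_m|\Phi|$, so that a model of size $d$ has at most $m^d$ routings. For a positive integer $d$, let

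$$\kappa(d)=\min\{K\in\{1,2,\dots\}:\ \operatorname{tail}(Kd)\le K^2/m\}.$$

**Theorem 4.3.** *For every query distribution, every model of size at most $d$ has $\operatorname{dist}(\Phi)\ge\kappa(d)/23$. Some model with $|\Phi|=1$ and $|\mathcal Z|=d$ has $\operatorname{dist}_1(\Phi)\le3\kappa(d)$.*

For uniform queries, $\kappa(d)=\Theta(1+\min\{\sqrt m,n/d\})$. This removes the square root from the capacity term in (1), and the bound now covers randomized training as well.

For a Zipf law, let the $i$-th query have probability proportional to $i^{-1-\alpha}$, with $\alpha>0$ fixed and $n\ge2d\lceil\sqrt m\rceil$. Then $\operatorname{tail}(N)=\Theta_\alpha(N^{-\alpha})$ for $1\le N\le n/2$. The best distortion at size $d$ is therefore

$$\Theta_\alpha\left(1+\left(\frac m{d^{\alpha}}\right)^{1/(2+\alpha)}\right).$$

Constant distortion takes size of order $m^{1/\alpha}$, however many rare queries there are.

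## 5 Discussion

Scale can overcome the limits of preference data, but only by letting the model protect nearly all of the query mass one query at a time. No architecture improves on this by more than a constant factor. With access to cardinal utilities, by contrast, a model of any size can be trained to its own optimum.

Our results are worst-case over utilities and concern information rather than computation. They use the freedom to send any representation to any circuit, so a constraint on $g$, such as a divergence budget, could change the answer. We have not optimized the constants. At bounded width, the memorization number determines the distortion of an individual model only up to a square. A constant-factor characterization there would need a different parameter, and we leave it open.

## A Omitted proofs

We use the minimax theorem for finite games and the following Chernoff bound. If $X$ is a sum of independent indicators with $\mathbb EX\le\lambda$, then for every $a>0$,

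$$\Pr[X\ge a]\le(e\lambda/a)^a.\tag{2}$$

### A.1 Proof of Theorem 3.2

Theorem 3.2 is the case $\eta=1/2$ of the next statement.

**Theorem A.1 (Generalization of Theorem 3.2).** *Let $\mathcal A$ have distortion at most $K$, and let $\eta\in(0,1)$. For every profile $\succ$, with favorites $f$, the lottery $p=\mathcal A(\succ)$ satisfies*

$$\mathcal D\left\{q:\ p_q(f(q))<\frac{1-\eta}K\right\}\le\left(216+\frac3\eta\right)\frac{K^2}m.$$

*Proof.* A *cover* of an assignment $h$ is a nonnegative measure $\nu$ on $\Pi$ with $\nu\{\pi:\pi(q)=h(q)\}\ge1$ for every $q$. Let $\operatorname{cost}(h)$ be the least total mass of a cover. Constant assignments have cost 1. We use the distortion guarantee only through the following lemma, which is proved afterwards.

**Lemma A.2.** *Let $\eta\in(0,1)$, let $p$ be the output of $\mathcal A$ on any profile with favorites $v$, and let $T=\{q:p_q(v(q))<(1-\eta)/K\}$. Then every assignment $h$ satisfies*

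$$\mathcal D(T\cap\{h=v\})\le\frac{K\operatorname{cost}(h)}{\eta m}.$$

**Defining partial solutions.** Arrange $\mathcal S$ as a binary tree with root 1, in which the parent of $s\ge2$ is $\lfloor s/2\rfloor$. Let $P_q$ be the path from 1 to $f(q)$. Indices increase along this path. For $s\in P_q$, let $\operatorname{next}_q(s)$ be the following vertex of $P_q$, with $\operatorname{next}_q(f(q))=f(q)$. Define

$$H=\{h:\ h(q)\in P_q\text{ for all }q,\ \operatorname{cost}(h)\le2K+1\}.$$

This set is finite and contains the constant assignment 1.

**Merging and advancing.** Given $h_1,h_2\in H$, put

$$v_0(q)=\max\{h_1(q),h_2(q)\},\qquad v(q)=\operatorname{next}_q(v_0(q)).$$

The sum of a cover of $h_1$ and a cover of $h_2$ covers $v_0$. Hence $\operatorname{cost}(v_0)\le2(2K+1)\le6K$.

At each query, $v(q)$ is the image of $v_0(q)$ under one of the three maps

$$s\mapsto s,\qquad s\mapsto\min\{2s,m\},\qquad s\mapsto\min\{2s+1,m\}.$$

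If $\rho$ is one of these maps and $\pi=g\circ\phi$ is a routing, then $\rho\circ\pi=(\rho\circ g)\circ\phi$ is also a routing. Pushing a cover of $v_0$ forward under all three maps and adding the results therefore gives a cover of $v$. Thus $\operatorname{cost}(v)\le18K$.

**Compressing.** Run $\mathcal A$ on a profile with favorites $v$, obtaining a lottery $p'$. Let $T=\{q:p'_q(v(q))<1/(2K)\}$. Lemma A.2, with $h=v$ and parameter $1/2$, gives

$$\mathcal D(T)\le36K^2/m.$$

Let $h'$ equal $v$ outside $T$ and 1 on $T$. It is covered by $2Kp'$ plus a unit mass on the constant routing 1. Hence $h'\in H$. We fix one such $h'$ for each pair $(h_1,h_2)$.

**Taking a maximal lottery.** Consider the zero-sum game on $H\times H$ with payoff

$$G(h,\tilde h)=\mathbb E_{q\sim\mathcal D}\operatorname{sgn}\big(h(q)-\tilde h(q)\big).$$

The payoff is antisymmetric, so the value is 0. There is therefore a distribution $\mu$ on $H$ with $\mathbb E_{\tilde h\sim\mu}G(h,\tilde h)\le0$ for all $h\in H$.

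Draw $h_1,h_2,h_3$ independently from $\mu$, and build $v$ and $h'$ from $h_1,h_2$. Since $h'\in H$ is independent of $h_3$, we have $\mathbb E\,G(h',h_3)\le0$. Also, $h'$ and $v$ differ on mass at most $36K^2/m$, and each sign changes by at most 2. It follows that

$$\mathbb E\,G(v,h_3)\le72K^2/m.\tag{3}$$

**Claim A.3.** *For each query $q$, $\ \mathbb E\operatorname{sgn}(v(q)-h_3(q))\ge\frac13\Pr[h_3(q)\ne f(q)]$.*

*Proof of Claim A.3.* Condition on the sorted values $x\le y\le z$ of $h_1(q),h_2(q),h_3(q)$, breaking ties at random. The value $h_3(q)$ occupies each of the three positions with probability $1/3$.

- In the first position, the sign is $\operatorname{sgn}(\operatorname{next}_q(z)-x)=\mathbf 1[x\ne f(q)]$.
- In the second, it is $\operatorname{sgn}(\operatorname{next}_q(z)-y)=\mathbf 1[y\ne f(q)]$.
- In the third, it is $\operatorname{sgn}(\operatorname{next}_q(y)-z)\ge-\mathbf 1[y\ne f(q)]$.

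The conditional expectation is thus at least $\frac13\mathbf 1[x\ne f(q)]$. Finally, $h_3(q)\ne f(q)$ implies $x\ne f(q)$. ∎

**Bounding the neglected mass.** Averaging Claim A.3 over $q$ and using (3) gives

$$\mathbb E_{h\sim\mu}\,\mathcal D\{h\ne f\}\le216K^2/m.$$

Fix $h\in H$ with $\mathcal D\{h\ne f\}\le216K^2/m$. Apply Lemma A.2 to the original profile and this $h$, whose cost is at most $3K$. The queries with $h(q)=f(q)$ and $p_q(f(q))<(1-\eta)/K$ have mass at most $3K^2/(\eta m)$. Adding the two bounds proves the theorem. ∎

*Proof of Lemma A.2.* Fix $\pi\in\Pi$, and let $B=T\cap\{\pi=v\}$ and $\beta=\mathcal D(B)$. Give each $q\in B$ utility 1 for $v(q)$ and 0 for the other circuits. Give every other query utility $1/m$ for each circuit. These utilities are consistent with the profile, and

$$\beta\le U(\pi)\le K\,U(p)\le K\left(\frac{(1-\eta)\beta}K+\frac1m\right).$$

Hence $\beta\le K/(\eta m)$. For a minimum cover $\nu$ of $h$, we conclude that

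$$\mathcal D(T\cap\{h=v\})\le\sum_{\pi\in\Pi}\nu(\pi)\,\mathcal D(T\cap\{\pi=v\})\le\frac{K\operatorname{cost}(h)}{\eta m}.\qquad∎$$

### A.2 Proof of Theorem 3.4

**The lower bounds.** Let $K=\operatorname{dist}_t(\Phi)$. Given an assignment $f$, run an optimal width-$t$ algorithm on a profile with favorites $f$. Since $1/(15K)\le1/(2K)$ and $222\le15^2$, Theorem 3.2 gives $\operatorname{mem}_t(\Phi)\le15K$. This includes $t=\infty$.

**The upper bound at width $t$.** Now let $K=\operatorname{mem}_t(\Phi)$. Given a profile with favorites $f$, take the lottery $p$ from Definition 3.3. Let $B$ be its exceptional set, so $\mathcal D(B)\le K^2/m$. For $q\notin B$ and any consistent utilities,

$$\max_su_q(s)=u_q(f(q))\le K\,\mathbb E_{\pi\sim p}\,u_q(\pi(q)).\tag{4}$$

Utilities are at most 1, so

$$U(f)\le K\,U(p)+K^2/m=K\,U(p)+K^2\,U(p^0).$$

The lottery $(p+Kp^0)/(1+K)$ has width at most $t$ and earns at least $U(f)/(K+K^2)$. No routing earns more than $U(f)$, so the distortion is at most $2K^2$.

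**The upper bound at unrestricted width.** Keep this notation with $t=\infty$, and let $k=\lfloor K\rfloor$. We treat $B$ by the method of [EKPS24], using the following form of the stable lottery theorem of [CJMW20].

**Lemma A.4.** *There is a distribution over tuples $(\pi_1,\dots,\pi_k)\in\Pi^k$, not depending on the utilities, such that every $\pi\in\Pi$ satisfies*

$$\mathbb E\,\mathcal D\{q\in B:\ \pi(q)\succ_q\pi_i(q)\text{ for all }i\}\le\frac{\mathcal D(B)}{k+1}.$$

Let $p'$ be the law of a uniformly random member of this tuple. For every routing $\pi$ and query $q$,

$$u_q(\pi(q))\le\sum_{i=1}^ku_q(\pi_i(q))+\mathbf 1[\pi(q)\succ_q\pi_i(q)\text{ for all }i].$$

Using this on $B$ and (4) outside $B$ gives

$$U(\pi)\le K\,U(p)+k\,U(p')+\frac{K^2}{m(k+1)}\le K\big(U(p)+U(p')+U(p^0)\big).$$

So the lottery $(p+p'+p^0)/3$ has distortion at most $3K$. ∎

*Proof of Lemma A.4.* By the minimax theorem, it suffices to respond to an arbitrary distribution of $\pi$. Draw $\pi_1,\dots,\pi_k$ independently from that same distribution. At each query, at most one of the $k+1$ draws is strictly best. By symmetry, $\pi$ is strictly best with probability at most $1/(k+1)$. ∎

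### A.3 Proof of Proposition 3.5

**The exact distortion.** Either kind of data identifies a favorite circuit for each query, so distortion $\chi(\Phi)$ is achievable.

Conversely, fix an algorithm with distortion $K$, an assignment $f$ and $\varepsilon\in(0,1)$. For weights $w\in(0,1]^{\mathcal Q}$, let $u_q(f(q))=w_q$, and let $u_q(s)=\varepsilon w_q$ for $s\ne f(q)$. All choices of $w$ are consistent with one fixed profile and give the same Bradley–Terry probabilities. The algorithm therefore returns the same lottery $p$ for all of them.

Set $w_q=1$ at one query and let the other weights tend to 0. Comparing with the constant routing to $f(q)$ gives $1\le K(p_q(f(q))+\varepsilon)$. This holds for every $q$. Letting $\varepsilon\to0$ and taking a convergent subsequence of lotteries gives $\chi(\Phi)\le K$.

**The capacity bound.** We use a counting lemma that will be needed again. A tuple of routings *hits* $f$ at $q$ if one of its members sends $q$ to $f(q)$.

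**Lemma A.5.** *Let $\mathcal F\subseteq\Pi^N$ and $a>0$. If every assignment is hit on at least $a$ queries by some tuple in $\mathcal F$, then*

$$\log|\mathcal F|\ge a\log\frac{am}{enN}.$$

Write $\chi=\chi(\Phi)$. By averaging, every assignment agrees with some routing on at least $n/\chi$ queries. The lemma with $N=1$ gives

$$\log|\Phi|+|\mathcal Z|\log m\ge\log|\Pi|\ge\frac n\chi\log\frac m{e\chi}.$$

If $\chi\le m/e^2$, the last logarithm is at least 1, and the bound follows. ∎

*Proof of Lemma A.5.* Choose $f$ uniformly at random. For a fixed tuple, the hits are independent and their expected number is at most $nN/m$. By (2) and a union bound, $1\le|\mathcal F|\,(enN/(am))^a$. ∎

### A.4 Proof of Theorem 4.1

The hypotheses imply $m/K\to\infty$, and eventually $\log m\le2\log(m/K)$. Fix $\eta\in(0,1)$. We prove each bound up to a factor $1-\eta$ and then let $\eta\to0$.

**The lower bound.** Put $L=K/(1-\eta)$ and $\delta=(216+3/\eta)K^2/m=o(1)$. By Theorem A.1, every assignment $f$ has a lottery $p$ of width at most $t$ with $p_q(f(q))\ge1/L$ on at least $(1-\delta)n$ queries.

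Draw $N\le m$ routings independently from $p$. The expected number of hits is at least

$$a_N=(1-\delta)\big(1-(1-1/L)^N\big)n,$$

so some tuple in the support has at least this many hits. That tuple can be expressed with $j=\min\{t,N\}$ representation maps. There are at most $|\Phi|^j\,j^N\,m^{|\mathcal Z|N}\le|\Phi|^j\,m^{2|\mathcal Z|N}$ such tuples. Lemma A.5 gives

$$\min\{t,N\}\log|\Phi|+2|\mathcal Z|N\log m\ge a_N\log\frac{a_Nm}{enN}.\tag{5}$$

We use two values of $N$:

- For $N=1$, we have $a_N=(1-\delta)(1-\eta)n/K$.
- For $N=\lceil L/\eta\rceil$, which is eventually at most $m$, we have $a_N\ge(1-\delta)(1-\eta)n$, because $e^{-1/\eta}\le\eta$.

In both cases $a_N/N=\Theta_\eta(n/K)$. The logarithm on the right of (5) is therefore $(1+o(1))\log(m/K)$. Since $|\mathcal Z|=o(n/K)$, the second term on the left is negligible compared with the right side. The two cases give, respectively,

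$$\log|\Phi|\ge(1-\eta-o(1))\frac{n\log(m/K)}K,\qquad\log|\Phi|\ge(1-\eta-o(1))\frac{n\log(m/K)}t.$$

Together these prove the lower bound.

**Defining $\Phi$ for the upper bound.** Set

$$\tau=\min\{t,K\},\quad\ell=\lfloor K/\tau\rfloor,\quad r=\lceil\eta\tau\rceil,\quad b=\left\lceil\frac m{r\ell}\right\rceil,\quad k=\left\lceil\frac n{\tau-r+1}\right\rceil.$$

Partition $\mathcal S$ into $r$ groups, each made of $b$ buckets of at most $\ell$ circuits. Some buckets may be empty. Since $b\le m\le|\mathcal Z|$, we may regard $\{1,\dots,b\}$ as a subset of $\mathcal Z$.

We want every function from at most $k$ queries to $\{1,\dots,b\}$ to extend to a member of $\Phi$. The standard random construction of universal families [KS73] provides this. There are at most $(nb)^k$ functions on exactly $k$ queries, and a uniformly random map $\mathcal Q\to\{1,\dots,b\}$ extends each with probability $b^{-k}$. By a union bound, some family of at most $kb^k\log(nb)+1$ maps extends them all.

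**Bounding distortion.** Given favorites $f$, divide the queries according to the group containing $f(q)$. Cut each of these $r$ parts into as few chunks of size at most $k$ as possible. The number of chunks is less than $n/k+r\le\tau+1$, so it is at most $\tau$.

For each chunk, choose $\phi\in\Phi$ that sends each of its queries $q$ to the index of the bucket containing $f(q)$. Let $g(z)$ be uniform on bucket $z$ of the chunk's group, and arbitrary if there is no such nonempty bucket. Choosing a chunk uniformly gives a lottery of width at most $\tau\le t$. Every query receives its favorite with probability at least $1/(\tau\ell)\ge1/K$. Hence $\operatorname{dist}_t(\Phi)\le K$.

**Bounding capacity.** We have $r\ell\ge\eta K/2$ and $\tau-r+1\ge(1-\eta)\tau$. Therefore

$$b\le\frac{2m}{\eta K}+1,\qquad k\le\frac n{(1-\eta)\tau}+1.$$

Eventually $n\ge m\ge K^2$, so $n/\tau\ge\sqrt n$. It follows that

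$$\log|\Phi|\le k\log b+O(\log n)\le\frac{1+o(1)}{1-\eta}\cdot\frac{n\log(m/K)}\tau.\qquad∎$$

### A.5 Proof of Theorem 4.3

**The upper bound.** Write $\kappa=\kappa(d)$. Split the $\min\{\kappa d,n\}$ most likely queries into $d$ cells of size at most $\kappa$, and add the remaining queries to arbitrary cells. Let $\Phi$ contain only this partition.

Given $f$, route each cell to $f(q)$, where $q$ is uniform among the likely queries in that cell. Route cells with no likely query arbitrarily. Each likely query is matched with probability at least $1/\kappa$, and the other queries have mass at most $\kappa^2/m$. Thus $\operatorname{mem}(\Phi)\le\kappa$. Every lottery in this model has width one, so Theorem 3.4 gives $\operatorname{dist}_1(\Phi)\le3\kappa$.

**Choosing a hard assignment.** For the lower bound, take a model of size at most $d$ and let $K=\operatorname{dist}(\Phi)$. If $4eK>\sqrt m$, then $\kappa(d)\le\lceil\sqrt m\rceil\le23K$. So assume $4eK\le\sqrt m$, and set $N=\lceil16Kd\rceil$. We will show that

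$$\operatorname{tail}(N)\le444K^2/m.\tag{6}$$

This is trivial if $N\ge n$. Otherwise, order the queries $q_1,\dots,q_n$ by decreasing probabilities $w_1\ge\dots\ge w_n$, and choose an assignment $f$ uniformly at random. By (2), a fixed routing matches $f$ on at least $j/(4K)$ of the first $j$ queries with probability at most

$$(4eK/m)^{j/(4K)}\le m^{-j/(8K)}.$$

Summing over the at most $m^d$ routings and all $j\ge N$ gives at most

$$\frac{m^d\,m^{-2d}}{1-m^{-1/(8K)}}\le\frac{16K}m<1.$$

Here we used $1-m^{-1/(8K)}\ge1-e^{-1/(8K)}\ge1/(16K)$. We can therefore fix $f$ such that, for all $N\le j\le n$, every routing matches $f$ on at most $j/(4K)$ of the first $j$ queries.

**Bounding the tail.** Put $w_{n+1}=0$ and define

$$w'_i=\min\{w_i,w_N\}=\sum_{j=N}^n(w_j-w_{j+1})\,\mathbf 1[i\le j],\qquad W=\sum_iw'_i.$$

The coefficients $w_j-w_{j+1}$ are nonnegative, so every routing matches $f$ on $w'$-weight at most $W/(4K)$.

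On the other hand, $w'_i\le w_i$. Theorem 3.2 therefore gives a lottery whose expected matched $w'$-weight is at least $(W-222K^2/m)/(2K)$. Comparing the two bounds yields $W\le444K^2/m$. Since $\operatorname{tail}(N)\le W$, this proves (6).

Finally, the integer $K'=\lceil22K\rceil$ satisfies $K'd\ge N$ and $K'^2\ge444K^2$. By (6), $\operatorname{tail}(K'd)\le K'^2/m$. Hence $\kappa(d)\le K'\le23K$. ∎
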